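\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}

\title{Recurrent Neural Network Approximation of Refinable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about deep ReLU networks is how many layers, and how many neurons per layer, they need to reproduce the standard tools of approximation theory. Daubechies et al.\ showed that the $n$-th iterate $V^ng$ of a refinement operator with mask $(c_0,\dots,c_N)$, applied to a piecewise linear function $g$, is the output of a network of fixed width and depth $O(n)$. Their network has width of order $N^2$ and depth of order $Nn$, and it is built anew for each $n$. We prove that one ReLU layer of width linear in $N$, repeated without change, produces all the iterates, one per layer. We then find, up to an additive constant, the smallest width at which one network can produce all the iterates in linear depth. Width $2N+11$ always suffices, while for almost every mask width $2N-2$ forces depth of order at least $n^2$. For an individual iterate, width $N+9$ and linear depth suffice. The representation by one repeated layer extends to all dimensions and integer dilation matrices, and to nonlinear subdivision with piecewise linear rules.
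\end{abstract}

\section{Introduction}

Neural network approximation studies how the error in approximating a function by the outputs of a network decays as the network grows; see \cite{DHP} for a survey. Refinable functions are a natural test of this theory. They generate the compactly supported wavelets and the limit curves of subdivision \cite{CDM}, and they are usually too rough for smoothness to explain a fast rate. This paper concerns the size and structure of the networks that output their piecewise linear approximants.

We write $\relu(t)=t_+=\max\{t,0\}$ and apply this function to vectors coordinatewise. The set $\Upsilon^{W,L}(\relu;d,1)$ consists of the real valued functions on $\R^d$ computed by networks with $L$ hidden layers of at most $W$ neurons and an affine output. A function is continuous piecewise linear (CPwL) if it is continuous and is affine on each of finitely many polyhedra covering its domain. A \emph{mask} $\bar c=(c_j)_{j=0}^N$ of real numbers, $N\ge1$, defines the operator
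\begin{equation}\label{defV}
Vg(x):=\sum_{j=0}^Nc_j\,g(2x-j).
\end{equation}
Its fixed points are the refinable functions with this mask, and we call $g,Vg,V^2g,\dots$ the \emph{cascade} of $g$.

Daubechies, DeVore, Dym, Faigenbaum-Golovin, Kovalsky, Lin, Park, Petrova and Sober \cite[Theorem 1.1]{D} proved that if $g$ is CPwL with $m$ breakpoints and vanishes outside $[0,N]$, then $V^ng\in\Upsilon^{C',Cn}(\relu;1,1)$, where $C,C'$ depend on $N$ and $m$. When the breakpoints are integers, their proof gives
\begin{equation}\label{old}
\text{width } N\max\{N+10,4N+3\}+2,\qquad \text{depth } (8N-1)(4n+2).
\end{equation}
They note that a factor $N$ can be moved from the width to the depth.

This theorem has since been extended to vector valued $M$-ary refinement \cite{BG1}, to two variables \cite{G1}, to equations with a forcing term \cite{BG2,BG3}, and to level dependent matrix masks \cite{LW}. Gantumur \cite{G2} showed that the weights can be bounded independently of $n$. The most general result we know is that of Gantumur and Bolorkhuu \cite{GB}, reproved in \cite{G3}. It gives fixed width and depth $O(n)$ for linear and affine refinement on any lattice, with bounded weights in the stationary case. At fixed width the order of the depth cannot be lowered \cite{LW,GB}. We know of no earlier lower bound for the width in terms of the mask.

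The networks of \cite{D,G2,GB,G3} run through the $n$ scales twice. They first descend to the finest scale and evaluate $g$ there, and only then apply the mask. So $n$ has to be fixed in advance, and the network for $V^{n+1}g$ is not a continuation of the one for $V^ng$. Our main result is that one pass suffices, with one layer per scale and the same layer at every scale.

\begin{theorem}\label{T:main}
Let $\bar c=(c_j)_{j=0}^N$ be any mask, and let $g$ be a CPwL function with $m$ breakpoints that vanishes outside $[0,N]$. There are an integer $W\le 6N+2m+11$, a matrix $A\in\R^{W\times W}$, a vector $\bv\in\R^W$ and a CPwL map $E:\R\to\R^W$, all independent of $n$, such that
\begin{equation}\label{main}
V^ng(x)=\bv^T(\relu\circ A)^nE(x),\qquad x\in\R,\quad n\ge0.
\end{equation}
Moreover,
\[
V^ng\in\Upsilon^{6N+2m+11,\;n+2}(\relu;1,1).
\]
The term $2m$ can be omitted when the breakpoints of $g$ are integers.
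\end{theorem}

Thus \eqref{old} improves to width $6N+11$ and depth $n+2$. The depth no longer depends on $N$ or $m$, and the number of distinct weights no longer depends on $n$.

We next ask how narrow such a network can be. Consider an infinitely deep network of width $W$, with hidden layers $z_1,z_2,\ldots:\R\to\R^W$. Its weights and biases are arbitrary real numbers and may differ from layer to layer. We say that it \emph{generates the cascade of $g$ at depths} $1\le L_0\le L_1\le\cdots$ if, for every $n$, the function $V^ng$ is an affine function of $z_{L_n}$. We call a mask \emph{generic} if no nonzero homogeneous polynomial with integer coefficients vanishes at it. Almost every mask is generic.

\begin{theorem}\label{T:width}
Let $\bar c$ and $g$ be as in Theorem \ref{T:main}. The following statements hold with an absolute constant $C$.
\begin{enumerate}
\item[\rm(i)] A network of width $2N+11$ generates the cascade of $g$ at depths $L_n\le C(N+m)(n+1)$. After an initial segment, this network repeats one block of layers.
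\item[\rm(ii)] For $n\ge1$ we have $V^ng\in\Upsilon^{N+9,\;C(N^2n+m)}(\relu;1,1)$. A network of width $N+9$ generates the cascade of $g$ at depths $L_n\le C(N^2+m)(n+1)^2$.
\item[\rm(iii)] Let $N\ge2$, let $\bar c$ be generic and let $g\ne0$. There is $\kappa=\kappa(\bar c,g)>0$ such that every network of width at most $2N-2$ that generates the cascade of $g$ has $L_n\ge\kappa n^2$ for all $n$.
\end{enumerate}
\end{theorem}

For a generic mask, the smallest width that generates the cascade in linear depth is therefore $2N+O(1)$. For widths from $N+9$ to $2N-2$, the optimal depth has exact order $n^2$. In particular, the size of $A$ in Theorem \ref{T:main} has the optimal order in $N$. The lower bound is about networks that produce the whole cascade. We do not know whether the width needed for an individual iterate in linear depth must grow with $N$.

Our method does not require the refinement rule to be linear or univariate. Let $M$ be an integer $d\times d$ matrix whose eigenvalues have modulus greater than one, let $\mathcal D$ be a set of representatives of $\Z^d/M\Z^d$, and let $R\subset\Z^d$ be a finite set containing $0$. Given CPwL maps $\Psi_e:(\R^q)^R\to\R^q$ with $\Psi_e(0)=0$, $e\in\mathcal D$, define the subdivision operator $S$ on sequences $a:\Z^d\to\R^q$ by
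\begin{equation}\label{defS}
(Sa)_{Mk+e}:=\Psi_e\big((a_{k+r})_{r\in R}\big),\qquad k\in\Z^d,\quad e\in\mathcal D.
\end{equation}

\begin{theorem}\label{T:nonlinear}
Let $a:\Z^d\to\R^q$ be finitely supported, let $g:\R^d\to\R^q$ be CPwL and compactly supported, and let
\[
f_n(x):=\sum_{k\in\Z^d}\big\langle (S^na)_k,\;g(M^nx-k)\big\rangle .
\]
There are $W$, $A\in\R^{W\times W}$, $\bv\in\R^W$ and a CPwL map $E:\R^d\to\R^W$ such that, for all $n\ge0$,
\[
f_n=\bv^T(\relu\circ A)^nE,\qquad f_n\in\Upsilon^{W,\;n+\lceil\log_2(d+1)\rceil}(\relu;d,1).
\]
\end{theorem}

The idea behind Theorems \ref{T:main} and \ref{T:nonlinear} is that an operator $f\mapsto\sum_kw_kf(2^n\cdot-k)$ with $w_k\ge0$ commutes with ReLU on functions of short support. The network stores the numbers $V^nf(x)$ for finitely many hat functions $f$. Finer hats are obtained from coarser ones by ReLU operations, and by commutation the same operations can be applied to the stored numbers. No binary digit of $x$ has to be extracted.

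Section \ref{S:prelim} contains this observation, and Sections \ref{S:main} and \ref{S:width} prove Theorems \ref{T:main} and \ref{T:width}. Section \ref{S:approx} gives the consequences for refinable functions and wavelets. Theorem \ref{T:nonlinear} is proved in Section \ref{S:nonlinear}.

\section{Preliminaries}\label{S:prelim}

In this section we collect the facts about $V$ and about CPwL functions of one variable that we need. We set $c_j:=0$ for $j\notin\{0,\dots,N\}$.

\subsection{The operator $V$ and two positive operators}

The identity $V^{n+1}f=V^n(Vf)$ gives, by induction,
\begin{equation}\label{coeff}
V^nf(x)=\sum_{k\in\Z}a^n_kf(2^nx-k),\qquad a^0_k=\delta_{k,0},\qquad a^{n+1}_l=\sum_kc_{l-2k}a^n_k.
\end{equation}
If $f$ vanishes outside $[-\delta,N+\delta]$, $\delta\ge0$, then $Vf$ vanishes outside $[-\delta/2,N+\delta/2]$. In particular, if $g$ is continuous and vanishes outside $[0,N]$, then
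\begin{equation}\label{clamp}
V^ng(x)=V^ng(\bar x),\qquad \bar x:=x_+-(x-N)_+\in[0,N].
\end{equation}

Fix $K,\Lambda>0$ such that $|a^n_k|\le\rho_n:=K\Lambda^n$ for all $n$ and $k$. One can always take $K=1$ and $\Lambda=1+\sum_j|c_j|$. For compactly supported $f$, define
\[
P_nf(x):=\rho_n\sum_{k\in\Z}f(2^nx-k),\qquad Q_nf:=V^nf+P_nf .
\]
An integer translation of $f$ does not change $P_nf$. With $Hf:=f(2\cdot)+f(2\cdot-1)$, we have
\begin{equation}\label{PQ}
P_{n+1}f=\Lambda P_n(Hf),\qquad Q_{n+1}f=V^n(Vf)+\Lambda P_n(Hf).
\end{equation}
We call a continuous function \emph{short} if it vanishes outside some interval of length one.

\begin{lemma}\label{L:commute}
If $f$ is short, then $P_n(f_+)=(P_nf)_+$ and $Q_n(f_+)=(Q_nf)_+$.
\end{lemma}

\begin{Proof}
Both operators have the form $\sum_kw_kf(2^nx-k)$ with $w_k\ge0$. By continuity, $f$ vanishes outside an open interval of length one, and this interval contains at most one of the points $2^nx-k$. So the sum has at most one nonzero term, and $(w_kt)_+=w_kt_+$.
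\end{Proof}

\subsection{Hats and tents}

For an integer $p\ge1$, the \emph{hats} of mesh $1/p$ are $h^p_i(y):=(1-|py-i|)_+$, $i\in\Z$. For $\xi=(i+\theta)/p$ with $0<\theta<1$, the \emph{tent} at $\xi$ is
\begin{equation}\label{tent}
\tau^p_\xi:=\min\{\theta h^p_i,(1-\theta)h^p_{i+1}\}=\theta h^p_i-\big(\theta h^p_i-(1-\theta)h^p_{i+1}\big)_+ .
\end{equation}
It vanishes outside $[i/p,(i+1)/p]$, and its breakpoints are $\xi$ and the endpoints of this interval.

\begin{remark}\label{R:span}
Let $f$ be CPwL and vanish outside $[\alpha,\beta]$, where $\alpha,\beta\in\frac1p\Z$. Then $f$ is a linear combination of the hats $h_i^p$ with $\alpha<i/p<\beta$ and of the tents $\tau^p_\xi$ at the breakpoints $\xi\notin\frac1p\Z$ of $f$. Indeed, subtracting suitable multiples of these tents leaves a function whose breakpoints lie in $\frac1p\Z$.
\end{remark}

\subsection{The cascade algorithm}

The matrix form of the cascade, as used by Daubechies and Lagarias \cite{DL}, enters only in our lower bound. Let $g$ be continuous and vanish outside $[0,N]$. Put
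\[
G_n(t):=\big(V^ng(t+r)\big)_{r=0}^{N-1},\quad t\in[0,1],\qquad T_e:=(c_{2i-j+e})_{i,j=0}^{N-1},\quad e=0,1 .
\]
Then \eqref{defV} gives
\begin{equation}\label{cascade}
G_{n+1}(t)=T_eG_n(2t-e),\qquad t\in[e/2,(e+1)/2].
\end{equation}
We identify $\R^N$ with the polynomials of degree less than $N$ and write $c(z):=\sum_jc_jz^j$. For such a polynomial $p$,
\begin{equation}\label{polyphase}
c(z)p(z)=(T_0p)(z^2)+z\,(T_1p)(z^2).
\end{equation}

\section{Proof of the main theorem}\label{S:main}

In this section we use mesh $1/3$ and write $h_i:=h^3_i$.

\subsection{The functions carried by the network}

Let $\Xi$ consist of the $3N+2$ midpoints $(i+\frac12)/3$, $-1\le i\le3N$, and of the breakpoints of $g$ that are not in $\frac13\Z$. For $\xi=(i+\theta)/3\in\Xi$ put $d_\xi:=\theta h_i-(1-\theta)h_{i+1}$, and define
\[
\mathcal F:=\{h_i:-1\le i\le3N+1\}\cup\{d_\xi:\xi\in\Xi\},\qquad
\mathcal X:=\operatorname{span}\{f_+:f\in\mathcal F\}.
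\]
Let $\mathcal F_0\subset\mathcal F$ contain one member from each class of $\mathcal F$ modulo integer translations. The hats form three classes, and so do the functions $d_\xi$ at the midpoints. Hence
\begin{equation}\label{count}
\#\mathcal F\le6N+5+m,\qquad \#\mathcal F_0\le6+m,
\end{equation}
and $m$ can be omitted if the breakpoints of $g$ are integers.

\begin{lemma}\label{L:closed}
We have $g\in\mathcal X$. Every $f\in\mathcal F$ is short and satisfies $Vf\in\mathcal X$ and $Hf\in\mathcal X$.
\end{lemma}

\begin{Proof}
Both $h_i$ and $h_{i+1}$ vanish outside $[(i-1)/3,(i+2)/3]$, so the members of $\mathcal F$ are short. By \eqref{tent}, $\mathcal X$ contains the hats in $\mathcal F$ and the tents $\tau^3_\xi$, $\xi\in\Xi$. By Remark \ref{R:span}, it therefore contains $g$, as well as every CPwL function that has its breakpoints in $\frac16\Z$ and vanishes outside $[-\frac13,N+\frac13]$. Each $f\in\mathcal F$ has its breakpoints in $\frac13\Z$ and vanishes outside $[-\frac23,N+\frac23]$, so $Vf$ is such a function. The same holds for $Hf$, because $H$ is the operator \eqref{defV} with mask $(1,1,0,\dots,0)$.
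\end{Proof}

\subsection{Proof of Theorem \ref{T:main}}

Define
\[
Z_n(x):=\Big(\big(Q_n(f_+)(x)\big)_{f\in\mathcal F},\ \big(P_n(f_+)(x)\big)_{f\in\mathcal F_0}\Big)\in\R^W .
\]
By \eqref{count}, $W\le6N+2m+11$. Fix $F\in\mathcal X$ and expand it in the functions $f_+$. Since $P_n$ is unchanged by integer translations, $P_nF(x)$ and $Q_nF(x)$ are linear forms in $Z_n(x)$ whose coefficients depend on neither $n$ nor $x$. The same is then true of their difference $V^nF(x)$. Taking $F=g$ gives a vector $\bv$ with $V^ng=\bv^TZ_n$ for all $n$.

For $f\in\mathcal F$, Lemma \ref{L:commute} and \eqref{PQ} give
\begin{equation}\label{layer}
Q_{n+1}(f_+)=\big(V^n(Vf)+\Lambda P_n(Hf)\big)_+,\qquad
P_{n+1}(f_+)=\big(\Lambda P_n(Hf)\big)_+ .
\end{equation}
By Lemma \ref{L:closed}, the expressions in parentheses are linear forms in $Z_n$ that do not depend on $n$. Let $A$ be the matrix with these rows. Then $Z_{n+1}=\relu(AZ_n)$. In view of \eqref{clamp}, this proves \eqref{main} with $E(x):=Z_0(\bar x)$.

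By Lemma \ref{L:commute}, the coordinates of $E(x)$ are the positive parts of $Q_0f(\bar x)$ and $P_0f(\bar x)$. As functions of $x$, the latter are CPwL, have their breakpoints in $\frac13\Z\cap[0,N]$, and are constant for $x\le0$. They are therefore affine functions of the $3N+1$ neurons $(x-i/3)_+$, $0\le i\le3N$. Take these neurons as the first hidden layer and $E(x)$ as the second. Then $Z_n(\bar x)$ is hidden layer number $n+2$, and the proof is complete. \hfill$\Box$

\begin{remark}\label{R:vary}
The mask may change from level to level. Take $K=1$ and fix $\Lambda$. Then $E$ and $\bv$ do not depend on the mask, and \eqref{layer} defines a matrix $A(\bar c)$ for every mask. Suppose that $\bar c^{\,1},\dots,\bar c^{\,n}\in\R^{N+1}$ have $\ell_1$ norm at most $\Lambda$, and let $V_1,\dots,V_n$ be their operators. The coefficients of $V_1\cdots V_i$ are bounded by $\Lambda^i$, so the same proof gives
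\[
V_1\cdots V_n\,g=\bv^T\big(\relu\circ A(\bar c^{\,n})\big)\circ\cdots\circ\big(\relu\circ A(\bar c^{\,1})\big)E .
\]
\end{remark}

\section{The smallest width}\label{S:width}

We now prove Theorem \ref{T:width}. Throughout this section $K=1$ and $\Lambda=1+\sum_j|c_j|$, and the constants in the $O$ notation are absolute.

\subsection{Computing with few registers}

It is convenient to describe narrow networks as programs. A program acts on a vector $s\in\R^r$ of \emph{registers}. A \emph{step} replaces $s$ by an affine function of $s$ and of one number $(\lambda(s))_+$, where $\lambda$ is affine. If $|s_i|\le B$ for all $i$ and all inputs, then a step is carried out by a layer of width $r+1$, with neurons $(s_i+B)_+$ and $(\lambda(s))_+$. Our programs start with $\bar x$ in one register and zeros elsewhere, which takes one layer by \eqref{clamp}. Since $\bar x$ ranges over a compact set, a bound $B$ exists for every step.

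As in \cite{G3}, we use clipping as a gate. For $\pi\ge0$, the function
\[
\clip(w;\pi):=(w+\pi)_+-(w-\pi)_+-\pi
\]
equals $w$ when $|w|\le\pi$, and equals $0$ when $\pi=0$. Let $\lambda_1,\lambda_2,\lambda_3$ be affine functions that do not involve a given register. In $O(1)$ steps, and with no other storage, we can add $\clip(\lambda_1;\lambda_2)$ or $\min\{\lambda_1,\lambda_2\}$ to that register. We can also write $\min\{\lambda_1,\lambda_2,\lambda_3\}$ into it, by using $\min\{t,\lambda\}=t-(t-\lambda)_+$ twice.

To save registers we pass from mesh $1/3$ to mesh $1/2$. Put $\eta_i:=h^2_i$, $b_l:=h^4_l$ and $\tau_\xi:=\tau^2_\xi$. Then
\begin{equation}\label{hats}
b_{2i+1}=2\min\{\eta_i,\eta_{i+1}\}=4\tau_{(2i+1)/4},\qquad
b_{2i}=\eta_i-\tfrac12(b_{2i-1}+b_{2i+1}),\qquad
V\eta_i=\sum_jc_jb_{i+2j}.
\end{equation}
The \emph{controls} of level $n$ at the point $x$ are the numbers $\pi_l:=P_nb_l(x)$. They depend only on $l$ modulo $4$, and
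\begin{equation}\label{controls}
\pi_l\ge0,\qquad \pi_l\pi_{l+2}=0,\qquad \pi_0+\pi_1+\pi_2+\pi_3=\rho_n,\qquad |V^nb_l(x)|\le\pi_l .
\end{equation}
They record $2^nx$ modulo one and are a scaled version of the loop controller of \cite{BG1}. By \eqref{hats}, $P_n\eta_i(x)$ is a linear form in the controls.

\begin{lemma}\label{L:controls}
Let $\pi_l$ be the controls of level $n$ at $x$.
\begin{enumerate}
\item[\rm(a)] For $U\in\{P_n,Q_n\}$ and $\xi=(i+\theta)/2$, $0<\theta<1$, we have
\[
U\tau_\xi(x)=\min\{\theta\,U\eta_i(x),\ (1-\theta)\,U\eta_{i+1}(x),\ \pi_{2i+1}\}.
\]
\item[\rm(b)] Put $\sigma_e:=\min\{\pi_e,\pi_{e+1}\}+\min\{\pi_{e+2},\pi_{e+3}\}$, $e=0,1$. The controls of level $n+1$ are
\[
(\pi'_0,\pi'_1,\pi'_2,\pi'_3)=\Lambda\,(\pi_0+\pi_2-\sigma_0-\sigma_1,\ 2\sigma_0,\ \pi_1+\pi_3-\sigma_0-\sigma_1,\ 2\sigma_1).
\]
So the controls can be advanced in $O(1)$ steps with two free registers.
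\end{enumerate}
\end{lemma}

\begin{Proof}
(a) If no point $2^nx-k$ lies in $(i/2,(i+1)/2)$, then $U\tau_\xi(x)=\pi_{2i+1}=0$, and the other two entries of the minimum are nonnegative. Otherwise let $y=2^nx-k$ be that point. The functions $\eta_i,\eta_{i+1},\tau_\xi,b_{2i+1}$ are short and positive at $y$, so each of the four sums reduces to its $k$-th term. Hence $U\tau_\xi(x)$ is the minimum of the first two entries. It is also at most $2\rho_n\min\{\eta_i(y),\eta_{i+1}(y)\}=\pi_{2i+1}$.

(b) By \eqref{PQ}, $\pi'_l=\Lambda P_n(h^8_l+h^8_{l+4})(x)$. We have $h^8_{2r+1}=2\min\{b_r,b_{r+1}\}$ and $h^8_{2r}=b_r-\frac12(h^8_{2r-1}+h^8_{2r+1})$. Since $b_r-b_{r+1}$ is short, Lemma \ref{L:commute} gives $P_n(\min\{b_r,b_{r+1}\})(x)=\min\{\pi_r,\pi_{r+1}\}$. The formula follows.
\end{Proof}

\subsection{Proof of Theorem \ref{T:width}(i)}

We use $2N+10$ registers. At the start of cycle $n$ they hold the four controls of level $n$ at $\bar x$ and the $2N+3$ numbers
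\[
u_i:=V^n\eta_i(\bar x),\qquad -1\le i\le2N+1 .
\]
The other three registers are free and hold zero. For $n=0$ these contents are CPwL functions of $\bar x\in[0,N]$ with breakpoints in $\frac14\Z$. We build them in $O(N)$ steps by keeping $\bar x$ in a free register and adding multiples of $(\bar x-l/4)_+$. Note that $Q_n\eta_i(\bar x)=u_i+P_n\eta_i(\bar x)$ is a linear form in $u_i$ and the controls. A cycle has four stages.

\medskip\noindent\emph{Stage 1: output.} By Remark \ref{R:span}, $g$ is a linear combination of $\eta_1,\dots,\eta_{2N-1}$ and at most $m$ tents $\tau_\xi$ with $0<\xi<N$. We evaluate $V^n\tau_\xi=Q_n\tau_\xi-P_n\tau_\xi$ by Lemma \ref{L:controls}(a), using one free register for the minima and another for the sum. After $O(m+1)$ steps the second one holds $V^ng(\bar x)=V^ng(x)$. We let $L_n$ be the current depth and release both registers.

\medskip\noindent\emph{Stage 2: passing to the finer hats.} Let $v_l:=V^nb_l(\bar x)$ for $-1\le l\le4N+1$, and $v_l:=0$ for all other $l$. By \eqref{hats}, the numbers needed for the next cycle are
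\[
u'_i=\sum_{j=0}^Nc_jv_{i+2j},\qquad -1\le i\le2N+1 .
\]
There is no room for all the $v_l$, but $v_lv_{l+2}=0$ by \eqref{controls}, so we store them in pairs. Put
\[
w_l:=v_l+v_{l+2}\quad\text{if } l\equiv-1\text{ or }0 \pmod 4,\qquad w_l:=0\quad\text{otherwise}.
\]
Only $w_{4k-1}$ and $w_{4k}$ with $0\le k\le N$ can be nonzero. For $k=0,\dots,N$ in turn, we write $v_{4k-1},v_{4k+1},v_{4k+3}$ into the free registers, using Lemma \ref{L:controls}(a) and
\[
v_{2i+1}=4Q_n\tau_{(2i+1)/4}(\bar x)-\pi_{2i+1},\qquad -1\le i\le 2N.
\]
By \eqref{hats}, $v_{4k}$ and $v_{4k+2}$ are then linear forms in the registers. (For $k=N$, recall that $v_{4N+2}=v_{4N+3}=0$.) We overwrite $u_{2k-1},u_{2k}$ with $w_{4k-1},w_{4k}$. Round $k$ reads $u_i$ only for $i\ge2k-1$, so no value is overwritten before its last use.

\medskip\noindent\emph{Stage 3: applying the mask.} One linear step replaces the contents of all registers other than the controls by the $2N+5$ numbers
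\[
\hat u_i:=\sum_jc_jw_{i+2j},\qquad -3\le i\le2N+1,
\]
and leaves one register free. Given $i\in\{-1,\dots,2N+1\}$, let $e\in\{-1,0\}$ have the parity of $i$. We claim that
\begin{equation}\label{shift}
u'_i=\clip(\hat u_i;\Lambda\pi_e)+\clip(\hat u_{i-2};\Lambda\pi_{e+2}).
\end{equation}
By \eqref{controls}, $|\hat u_i|$ and $|\hat u_{i-2}|$ are at most $\Lambda(\pi_e+\pi_{e+2})$, and one of $\pi_e,\pi_{e+2}$ is zero. If $\pi_{e+2}=0$, then $w_l=v_l$ for all $l\equiv e\pmod2$, and both sides of \eqref{shift} equal $\hat u_i$. If $\pi_e=0$, then $w_l=v_{l+2}$ for all these $l$, and both sides equal $\hat u_{i-2}$. This proves the claim. For $i=2N+1,2N,\dots,-1$ in turn, we compute \eqref{shift} in the free register and move it into the register of $\hat u_i$, which is not read again.

\medskip\noindent\emph{Stage 4: advancing the controls.} Three registers are now free. We compute $\sigma_0,\sigma_1$, replace the four controls in one step by Lemma \ref{L:controls}(b), and set the free registers to zero.

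\medskip
A cycle has $O(N+m)$ steps, so the network has width $2N+11$ and the stated depths. The steps of a cycle do not depend on $n$, and they contain no constant terms. At the start of cycle $n$ the registers are bounded by $\rho_n$. Hence, throughout the cycle, they are bounded by $B(\pi_0+\dots+\pi_3)$ with $B$ independent of $n$. When we turn steps into layers, we use this linear form in place of the constant offset, and no offset for the controls, which are nonnegative. The weights then repeat with the cycles. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:width}(ii)}

Here $n\ge0$ is fixed. We follow the plan of \cite{D}, which is to compute a scalar factor at the finest scale first and then carry it through the mask, and we perform it in place. There are $N+8$ registers: one for $\bar x$, one for a running sum, four for controls, and $N+2$ work registers.

By Remark \ref{R:span}, $g=\sum_{i=0}^{2N-2}f_i(\cdot-i/2)$, where $f_i$ vanishes outside $[0,1]$ and is a linear combination of $\eta_1$ and $m_i$ tents, with $\sum_im_i\le m$. By \eqref{coeff} and \eqref{clamp},
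\[
V^ng(x)=\sum_iV^nf_i(t_i),\qquad t_i:=(\bar x-2^{-n-1}i)_+\in[0,N].
\]
We add these terms to the running sum one at a time. Fix $i$ and write $f=f_i$, $t=t_i$. The number $t$ can be recomputed from $\bar x$ in one step whenever it is needed. Put
\[
j_\ell:=\lfloor2^\ell t\rfloor,\qquad \omega:=f(2^nt-j_n)=\rho_n^{-1}P_nf(t),\qquad s^\ell_r:=\omega\,a^\ell_{j_\ell-r},\quad 0\le r\le N-1 .
\]
Then $V^nf(t)=s^n_0$. Since $f(0)=f(1)=0$, we have
\begin{equation}\label{omega}
|\omega|\le\operatorname{Lip}(f)\,\dist(2^nt,\Z).
\end{equation}

We first build the controls of level $0$ at $t$, advance them $n$ times, and compute $\omega$ by Lemma \ref{L:controls}(a). This takes $O(N+n+m_i)$ steps. The control registers are then free. The hat $\eta_{2r+1}$ equals $2\dist(\cdot,\Z)$ on $[r,r+1]$ and vanishes elsewhere. So \eqref{omega} gives $s^0_r=\clip(\omega;B\eta_{2r+1}(t))$ for a large constant $B$, which may depend on $n$. We store these $N$ numbers in work registers and rebuild the controls of level $0$, in $O(N)$ steps.

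Suppose that the registers hold $s^\ell$ and the controls of level $\ell<n$ at $t$. By \eqref{coeff},
\[
\hat s_r:=\omega\,a^{\ell+1}_{2j_\ell-r}=\sum_{k=0}^{N-1}c_{2k-r}s^\ell_k,\qquad -1\le r\le N-1,
\]
so one linear step replaces $s^\ell$ by these $N+1$ numbers. If $\pi_1>0$, then $j_{\ell+1}=2j_\ell$, and if $\pi_3>0$, then $j_{\ell+1}=2j_\ell+1$. Moreover,
\[
\pi_1+\pi_3=4\rho_\ell\dist(2^\ell t,\tfrac12\Z)\ge4\rho_\ell2^{\ell-n}\dist(2^nt,\Z).
\]
By \eqref{omega}, we thus have $\omega=0$ when $\pi_1=\pi_3=0$, and $|\hat s_r|\le B(\pi_1+\pi_3)$ for all $t$ if $B$ is large. Therefore
\[
s^{\ell+1}_r=\clip(\hat s_r;B\pi_1)+\clip(\hat s_{r-1};B\pi_3).
\]
For $r=N-1,\dots,0$ we compute this in the free work register and overwrite $\hat s_r$. Two work registers are then free, and we advance the controls. Each level takes $O(N)$ steps.

The whole program has $O(N^2(n+1)+m)$ steps, which proves the first assertion. It preserves $\bar x$, so the programs for $n=0,1,2,\dots$ can be run one after another. This proves the second. \hfill$\Box$

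\subsection{Generic masks}

The lower bound is modelled on the rank argument of linear realization theory; see \cite{DP} for related ideas on recurrent networks. Let
\[
\ba^n_j:=(a^n_{j-r})_{r=0}^{N-1}\in\R^N .
\]
We shall show that a fixed number of consecutive iterates at $x=2^{-n}(j+t)$ determines the vector $(\ba^n_j,t\,\ba^n_j)\in\R^{2N}$ linearly, and that exponentially many hyperplanes through the origin are needed to cover these vectors. In this subsection $N\ge2$, the mask is generic, and $g\neq0$ is CPwL and vanishes outside $[0,N]$.

The connection between the zeros of $c(z)$ and the kernels and invariant subspaces of $T_0,T_1$ is known; see \cite{P}. We prove the case that we use.

\begin{lemma}\label{L:irreducible}
The matrices $T_0,T_1$ are invertible, and their only common invariant subspaces are $\{0\}$ and $\R^N$.
\end{lemma}

\begin{Proof}
By genericity, $c_N\ne0$. The resultant of $c(z)$ and $c(-z)c(-z^2)$ is a homogeneous integer polynomial in the mask, and it is nonzero for $c(z)=(z+2)^N$. So $c(z)$ is coprime to $c(-z)$ and to $c(-z^2)$. If $T_ep=0$, then $cp$ is odd or even by \eqref{polyphase}, and hence divisible by $c(-z)$. Then $c(-z)$ divides $p$, and $p=0$ because $\deg p<N$.

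Given $p$, let $\tilde p$ be the remainder of $zp(z)$ modulo $c(-z)$. It differs from $zp$ by a constant multiple of $c(-z)$. Since $c(z)c(-z)$ is even, $c\tilde p$ and $zcp$ have the same odd part, which means that $T_1\tilde p=T_0p$. Thus $T_1^{-1}T_0$ is multiplication by $z$ in $\R[z]/(c(-z))$.

A nontrivial common invariant subspace is invariant under $T_1^{-1}T_0$, so it is an ideal of this ring. It therefore consists of the multiples, of degree less than $N$, of a divisor $q$ of $c(-z)$ with $0<\deg q<N$. Then $q$ divides $T_0q$ and $T_1q$. By \eqref{polyphase}, $q(z^2)$ divides $c(z)q(z)$, and hence $c(z)c(-z)$. It also divides $c(-z^2)$. But $c(-z^2)$ is even and coprime to $c(z)$, so it is coprime to $c(z)c(-z)$, a contradiction.
\end{Proof}

\begin{lemma}\label{L:observe}
There are $k\ge1$ and an interval $J\subset[0,1]$ of positive length such that $G_i(t)=\alpha_i+t\beta_i$ for $t\in J$, $0\le i\le k$, where the vectors $(\alpha_i,\beta_i)$ span $\R^{2N}$.
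\end{lemma}

\begin{Proof}
Let $\mathcal A$ be the $2N$-dimensional space of affine maps $\R\to\R^N$. Call $F\in\mathcal A$ a \emph{piece} if it agrees with some $G_i$ on a subinterval of $[0,1]$ of positive length, and let $\mathcal B$ be the span of the pieces. We first show that $\mathcal B=\mathcal A$.

By \eqref{cascade}, $\mathcal B$ is invariant under $F\mapsto T_eF(2\cdot-e)$, $e=0,1$. So the slopes of the members of $\mathcal B$ form a common invariant subspace of $T_0,T_1$, and so do the constant members. Since $g\ne0$, some slope is nonzero, and by Lemma \ref{L:irreducible} every vector occurs as a slope. Suppose that $\mathcal B$ contains no nonzero constant. Then $\mathcal B=\{t\mapsto X\beta+t\beta:\beta\in\R^N\}$ for some matrix $X$, and invariance gives
\[
T_e(X-eI)=2XT_e,\qquad e=0,1 .
\]
Both $X$ and $X-I$ are then similar to $2X$, although they have different traces. So $\mathcal B$ contains a nonzero constant. By Lemma \ref{L:irreducible} it contains all constants, and $\mathcal B=\mathcal A$.

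Start with $k=0$ and an interval $J$ on which $G_0$ is affine. Suppose that $G_0,\dots,G_k$ are affine on $J$ and that their pieces on $J$ span $\mathcal Z\ne\mathcal A$. Choose a dyadic interval $2^{-l}[j,j+1]\subset J$ with $l>k$. On it, $G_{l+i}(t)=TG_i(2^lt-j)$ for all $i$, where $T$ is a fixed product of the matrices $T_0,T_1$. The map $F\mapsto TF(2^l\cdot-j)$ is invertible on $\mathcal A$, so it sends some piece outside $\mathcal Z$. If this piece agrees with $G_i$ on an interval $J'$, then its image agrees with $G_{l+i}$ on $2^{-l}(J'+j)\subset J$. Replace $k$ by $l+i$, and $J$ by a subinterval of $2^{-l}(J'+j)$ on which $G_0,\dots,G_{l+i}$ are all affine. This increases $\dim\mathcal Z$, so the process ends after at most $2N$ rounds.
\end{Proof}

\begin{lemma}\label{L:reach}
For each $n$, any $N$ of the vectors $\ba^n_j$, $0\le j<2^n$, are linearly independent.
\end{lemma}

\begin{Proof}
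Their determinant is a homogeneous integer polynomial in the mask, so it is enough to find one mask for which it is nonzero. For $c(z)=(1+z)^N$, formula \eqref{coeff} gives
\[
\sum_la^n_lz^l=\prod_{i=0}^{n-1}c(z^{2^i})=\frac{(1-z^{2^n})^N}{(1-z)^N}.
\]
Hence $a^n_l=p(l)$ for $-N<l<2^n$, where $p(l):=(l+1)\cdots(l+N-1)/(N-1)!$. The shifts $p(\cdot-r)$, $0\le r<N$, span the polynomials of degree less than $N$, since the successive differences of $p$ have degrees $N-1,\dots,0$. So their values at $N$ distinct points form an invertible matrix.
\end{Proof}

\begin{prop}\label{P:cover}
Let $k$ be as in Lemma \ref{L:observe}, and let $Y_n:=(V^ng,\dots,V^{n+k}g)$. The set $Y_n([0,1])\subset\R^{k+1}$ cannot be covered by fewer than $2^n/N$ affine subspaces of dimension at most $2N-2$.
\end{prop}

\begin{Proof}
Let $x=2^{-n}(j+t)$ with $0\le j<2^n$ and $t\in J$. Applying \eqref{coeff} to $V^ig$ gives
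\[
V^{n+i}g(x)=\langle\ba^n_j,G_i(t)\rangle=\langle\ba^n_j,\alpha_i\rangle+\langle t\,\ba^n_j,\beta_i\rangle,\qquad 0\le i\le k .
\]
By Lemma \ref{L:observe}, $Y_n(x)$ is the image of $(\ba^n_j,t\,\ba^n_j)$ under a fixed injective linear map. Pull a finite cover back by this map. Each nonempty preimage is an affine subspace of $\R^{2N}$ of dimension at most $2N-2$, so it is orthogonal to some nonzero vector $(\zeta,\zeta')\in\R^N\times\R^N$. For each $j$, one of these subspaces contains $(\ba^n_j,t\,\ba^n_j)$ for two values of $t$. For that subspace, $\langle\zeta,\ba^n_j\rangle=\langle\zeta',\ba^n_j\rangle=0$. By Lemma \ref{L:reach}, one subspace can serve at most $N-1$ of the $2^n$ indices $j$.
\end{Proof}

\subsection{Proof of Theorem \ref{T:width}(iii)}

Let a network of width $W\le2N-2$ generate the cascade, and put $\Delta:=L_{n+k}-L_n$. Group the points $x\in[0,1]$ according to which neurons are active in the layers $L_n+1,\dots,L_{n+k}$. There are at most $2^{W\Delta}$ groups. On each group, $Y_n(x)$ is an affine function of $z_{L_n}(x)\in\R^W$, so its values lie in an affine subspace of dimension at most $W$. Proposition \ref{P:cover} gives
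\[
L_{n+k}-L_n\ge\frac{n-\log_2N}{2N-2},\qquad n\ge0 .
\]
Summing along progressions of step $k$ yields $L_n\ge\kappa n^2$ for $n\ge n_0$, where $\kappa>0$ and $n_0$ depend only on $k$ and $N$. Since $L_n\ge1$, a smaller $\kappa$ works for all $n$. \hfill$\Box$

\begin{remark}
Masks of convergent subdivision schemes satisfy $\sum_jc_{2j}=\sum_jc_{2j+1}=1$ and are not generic. The lower bound holds for almost all masks satisfying this rule, with $2N-4$ in place of $2N-2$. Let $N\ge3$ and write $c(z)=(1+z)\tilde c(z)$, $\tilde c(1)=1$. Almost every such $\tilde c$ is generic. Suppose that $\sum_kg(\cdot-k)=1$ and $Vg\ne g$. The integer shifts of $Vg$ also sum to one, so $\tilde g:=\sum_{k\ge0}(Vg-g)(\cdot-k)$ is a nonzero CPwL function vanishing outside $[0,N-1]$, and $Vg-g=\tilde g-\tilde g(\cdot-1)$. Let $\tilde V$ be the operator of $\tilde c$. The identity
\[
(1-z)\prod_{i<n}c(z^{2^i})=(1-z^{2^n})\prod_{i<n}\tilde c(z^{2^i})
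\]
shows that $V^{n+1}g-V^ng=\tilde V^n\tilde g$ on $[0,1]$. Now apply Proposition \ref{P:cover} to $\tilde c,\tilde g$ and repeat the proof above with $k+1$ in place of $k$.
\end{remark}

\section{Approximation of refinable functions}\label{S:approx}

As in \cite{D}, a mask with refinable function $\phi$ is called \emph{admissible} if some CPwL function $\phi_0$ vanishing outside $[0,N]$ satisfies
\[
\|\phi-V^n\phi_0\|_{L_\infty(\R)}\le C_0\lambda^n,\qquad n\ge1,
\]
with constants $C_0>0$ and $0<\lambda<1$. Sufficient conditions can be found in \cite{CDM,DL}.

\begin{theorem}\label{T:approx}
Let $\bar c$ be admissible, and let $W,A,\bv,E$ be given by Theorem \ref{T:main} for $g=\phi_0$. Then, for $n\ge1$ and $L\ge3$,
\[
\|\phi-\bv^T(\relu\circ A)^nE\|_{L_\infty(\R)}\le C_0\lambda^n,\qquad
\dist\big(\phi,\Upsilon^{W,L}(\relu;1,1)\big)_{L_\infty(\R)}\le C_0\lambda^{L-2}.
\]
If $\phi_0=(1-|\cdot-1|)_+$, then $W\le6N+11$, and the network can be chosen so that the vectors $(\relu\circ A)^nE(x)$ are bounded uniformly in $n$ and $x$.
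\end{theorem}

\begin{Proof}
Only the boundedness does not follow directly from Theorem \ref{T:main}. For this $\phi_0$ the numbers $a^n_k=V^n\phi_0(2^{-n}(k+1))$ are bounded, so we may take $\Lambda=1$ in Section \ref{S:prelim}. Each $f\in\mathcal F$ is short and satisfies $|f|\le1$. Hence all coordinates of $Z_n$ lie in $[0,2K]$.
\end{Proof}

So one finite set of weights approximates $\phi$ to every accuracy, and each further layer improves the error bound by the factor $\lambda$. The corresponding factor obtained from \eqref{old} is $\lambda^{1/(32N-4)}$.

Wavelets cost one more layer. Let $\psi=V_1\phi$, where $V_1$ is the operator of a wavelet mask $\bar c^{\,1}\in\R^{N+1}$. Then $\|\psi-V_1V^n\phi_0\|_{L_\infty(\R)}\le\|\bar c^{\,1}\|_{\ell_1}C_0\lambda^n$. By Remark \ref{R:vary}, with $\Lambda$ large enough for both masks, the network for $V_1V^n\phi_0$ is obtained from the one for $V^n\phi_0$ by inserting the layer $\relu\circ A(\bar c^{\,1})$ after $E$.

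\section{Multivariate and nonlinear subdivision}\label{S:nonlinear}

We turn to Theorem \ref{T:nonlinear}. We use the theorem of \cite{ABMM} that every CPwL function on $\R^p$ is the output of a ReLU network with at most $\lceil\log_2(p+1)\rceil$ hidden layers. By stacking networks and padding with $t=t_+-(-t)_+$, it holds for vector valued maps and with exactly this number of layers. Multiplying all biases of a network by a new input $s$ shows that every CPwL map $\Psi$ has a CPwL \emph{homogenization} $\tilde\Psi$, which satisfies
\begin{equation}\label{homog}
\tilde\Psi(sy,s)=s\Psi(y),\qquad s\ge0 .
\end{equation}

Let $h_\nu=h_0(\cdot-\nu)$, $\nu\in\frac14\Z^d$, be the nodal basis functions of the Freudenthal triangulation of mesh $1/4$. They are nonnegative, $h_\nu(y)=0$ unless $|y-\nu|_\infty<1/4$, and
\[
\sum_\nu h_\nu(y)=1,\qquad \sum_\nu h_\nu(y)\,\nu=y .
\]
For a sequence $w$ on $\Z^d$ and a compactly supported $f$, write $[w,f](y):=\sum_kw_kf(y-k)$. The next lemma takes the place of Lemma \ref{L:commute}.

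\begin{lemma}\label{L:Gamma}
For every compactly supported CPwL function $f:\R^d\to\R$ there is a CPwL function $\Gamma_f$ such that
\[
[w,f](y)=\Gamma_f\Big(\big([w,h_\nu](y)\big)_\nu\Big)
\]
for all real sequences $w$ and all $y\in\R^d$. Here $\nu$ runs over the nodes within $\ell_\infty$ distance $1/2$ of $\supp f$.
\end{lemma}

\begin{Proof}
By splitting $f$ into its positive and negative parts and scaling, we may assume that $0\le f\le1$. List the nodes $\mu_1,\mu_2,\dots$ whose hats do not vanish identically on $\supp f$, and put $\chi_i:=\sum_{j\le i}h_{\mu_j}$, $\chi_0:=0$. Then $f$ is the finite sum of the CPwL functions $\min\{f,\chi_i\}-\min\{f,\chi_{i-1}\}$, and the $i$-th of them lies between $0$ and $h_{\mu_i}$. So it suffices to treat the case $0\le f\le h_\mu$, using only the nodes in $\mathcal N:=\{\nu:|\nu-\mu|_\infty\le1/4\}$.

For $t\in\R^{\mathcal N}$ define
\[
F(t):=\Big(\min\Big\{\tilde f\Big(\sum_{\nu\in\mathcal N}t_\nu\nu,\sum_{\nu\in\mathcal N}t_\nu\Big),\ t_\mu\Big\}\Big)_+,\qquad \Gamma_f(t):=F(t)-F(-t).
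\]
Let $t_\nu=s\,h_\nu(y)$ with $s\in\R$. If $s\,h_\mu(y)\le0$, then $F(t)=0=s_+f(y)$. Otherwise $s>0$ and $|y-\mu|_\infty<1/4$, so every hat that is nonzero at $y$ has its node in $\mathcal N$. The argument of $\tilde f$ is then $(sy,s)$, and again $F(t)=s_+f(y)$. Hence $\Gamma_f(t)=sf(y)$ for all $s$ and $y$. Finally, $f$ and the $h_\nu$, $\nu\in\mathcal N$, vanish outside the open cube of side one centered at $\mu$. This cube contains at most one point $y-k$, so all the sums in the lemma reduce to their terms with one common index $k$. Applying the last identity with $s=w_k$ at the point $y-k$ finishes the proof.
\end{Proof}

\noindent{\bf Proof of Theorem \ref{T:nonlinear}:} Put $\hat a^n_k:=((S^na)_k,1)\in\R^{q+1}$, $y:=M^nx$, and
\[
u^n_\nu(x):=[\hat a^n,h_\nu](y)\in\R^{q+1}.
\]
For $r\in R$ we have $u^n_{\nu-r}(x)=\sum_k\hat a^n_{k+r}h_\nu(y-k)$. At most one $k$ has $h_\nu(y-k)\ne0$, and this value is the last coordinate of $u^n_\nu(x)$. Let $w^e_k:=\hat a^{n+1}_{Mk+e}$. By \eqref{defS} and \eqref{homog}, $[w^e,h_\nu](y)$ is a CPwL function of $(u^n_{\nu-r}(x))_{r\in R}$ that does not depend on $n$. Also,
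\[
u^{n+1}_\mu(x)=\sum_{e\in\mathcal D}\big[w^e,\;h_\mu(M\cdot-e)\big](y).
\]
Choose a norm on $\R^d$ for which $\|M^{-1}\|=\vartheta<1$. The support of $h_\mu(M\cdot-e)$ is at bounded distance from $M^{-1}\mu$. By Lemma \ref{L:Gamma}, applied to each coordinate, $u^{n+1}_\mu(x)$ is therefore a CPwL function, independent of $n$, of the $u^n_\nu(x)$ with $\|\nu\|\le\vartheta\|\mu\|+C_1$. Here $C_1$ depends only on $M,\mathcal D,R$ and the norm. The same lemma shows that $f_n(x)$ is a fixed CPwL function of the $u^n_\nu(x)$ with $\nu$ within distance $1/2$ of $\supp g$.

Take $B\ge C_1/(1-\vartheta)$ so large that the ball $\|\nu\|\le B$ contains these last nodes, and put $s_n(x):=(u^n_\nu(x))_{\|\nu\|\le B}\in\R^p$. We have found CPwL maps $\Phi$ and $\Theta$ with
\begin{equation}\label{state}
s_{n+1}=\Phi(s_n),\qquad f_n=\Theta(s_n),\qquad n\ge0 .
\end{equation}

The map $s_0$ has finitely many affine pieces on each cube, so we next reduce to a cube. If $(S^{n+1}a)_{Mk+e}\ne0$, then $(S^na)_{k+r}\ne0$ for some $r\in R$, because $\Psi_e(0)=0$. The points $M^{-n-1}(Mk+e)$ and $M^{-n}(k+r)$ differ by $O(\vartheta^n)$. So the sets $M^{-n}\supp S^na$ are uniformly bounded, and all $f_n$ vanish outside the interior of one closed cube. Let $\bar x$ now denote the coordinatewise projection of $x$ onto this cube. Then $f_n(x)=f_n(\bar x)$, and $x\mapsto s_0(\bar x)$ is CPwL.

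It remains to realize \eqref{state} with one layer per step. Let $\ell:=\lceil\log_2(p+1)\rceil$. The CPwL map $s\mapsto(\Phi^\ell(s),\Theta(s))$ is the output of a network with hidden layers $y_1(s),\dots,y_\ell(s)$. We run $\ell$ staggered copies of this network. With all $s_i$ evaluated at $\bar x$, put
\[
Z_n:=\big(y_1(s_{n+\ell-1}),\ y_2(s_{n+\ell-2}),\ \dots,\ y_\ell(s_n),\ 1\big).
\]
For $i<\ell$, block $i+1$ of $Z_{n+1}$ is the ReLU of an affine function of block $i$ of $Z_n$. Both $s_{n+\ell}=\Phi^\ell(s_n)$ and $f_n=\Theta(s_n)$ are affine functions of block $\ell$ of $Z_n$. So the first block $y_1(s_{n+\ell})$ of $Z_{n+1}$ is the ReLU of an affine function of that block. The last coordinate turns these affine functions into linear ones. Thus $Z_{n+1}=\relu(AZ_n)$ and $f_n=\bv^TZ_n$, with $A$ and $\bv$ independent of $n$. The map $E:=Z_0$ is CPwL on $\R^d$, so it is the output of a network with $\lceil\log_2(d+1)\rceil$ hidden layers. We pad $Z_n$ with zeros, if necessary, so that $W$ is at least the width of that network. \hfill$\Box$

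\medskip
Linear refinement is a special case. Let $Vg=\sum_jC_jg(M\cdot-j)$, with finitely many $q\times q$ matrices $C_j$. Take $(Sa)_l=\sum_kC_{l-Mk}^Ta_k$, and let $a$ be a coordinate vector placed at the origin. Then $f_n$ is the corresponding component of $V^ng$. With a compactly supported CPwL forcing term $g^*$, the iterates become $V^ng+\sum_{i<n}V^ig^*$. For large $B$, a component of $V^ig^*$ is a fixed CPwL function of $s_i$, so one more coordinate in \eqref{state} accumulates the sum. The stationary homogeneous and affine cascades of \cite{GB,G3} are therefore also produced by one repeated layer.

Theorem \ref{T:nonlinear} also covers rules to which those results do not apply. Examples are upsampling followed by convolutional ReLU layers without biases, and the limited four-point scheme
\[
(Sa)_{2k}=a_k,\qquad (Sa)_{2k+1}=\tfrac12(a_k+a_{k+1})-\tfrac18\operatorname{median}\{0,\Delta^2a_k,\Delta^2a_{k+1}\},
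\]
where $\Delta^2a_k:=a_{k-1}-2a_k+a_{k+1}$.

\end{document}
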